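# Multi-Period Mean-Variance Models with Surplus Money: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Steinbach's description of the optimal and the riskless policies in a mean-variance model on a finite scenario tree where capital may be removed. The solution formulae follow from evaluating one covariance in two ways. The optimal risk and the threshold for surplus money follow from a factorization of the conditional variance. For two periods the regularity and no-arbitrage assumptions are the original ones. Under their nodewise extensions, the same proof covers any finite number of periods. The models without removal of capital are solved along the way.

**Key words.** mean-variance analysis, scenario tree, surplus money, Lagrange multipliers

**AMS subject classifications.** 91G10, 90C15, 90C20

## 0 Introduction

In the portfolio model of Markowitz [14], a large gain counts as risk just as a large loss does. An investor who can rebalance may therefore lower the variance of final wealth by taking money out after a favorable period. Steinbach [17] analyzed this effect in a scenario tree model going back to Frauendorfer [10]. The result of his main section, stated for two periods, has two parts. Theorem 19 of [17] describes all riskless policies. Theorem 20 gives formulae for all primal-dual solutions and identifies the reward multiplier as the threshold for surplus money. Its proof reruns, with additional slack variables, the long elimination that solves the model without removal (Theorem 17).

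Several other lines of work are close to the subject. Hansen and Richard [11] described efficient frontiers by orthogonality; for multi-period versions see Leippold et al. [12] and Černý [3]. Li and Ng [13] treated independent returns by applying dynamic programming to an auxiliary problem. The related quadratic hedging problem was solved by backward recursion in Schweizer [16] and Černý [1]. Closest to our formulae are the weighted regressions of Černý and Kallsen [4, 5]. Our weights $a_t$ are their *opportunity process*, and for two periods they already occur in [17].

Removal of capital was studied again by Cui et al. [8], mainly for independent returns, and by Dang and Forsyth [9]. Both papers obtain a threshold rule. Černý [2] and Černý et al. [6] connect removal with truncated quadratic utility and monotone mean-variance preferences.

The present paper uses the familiar reading of first-order conditions as pricing equations, and their covariance form (see Cochrane [7]). Its contribution is to reduce Steinbach's result to two short computations with these equations.

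1. The conditional variance of optimal final wealth is a product of two linear factors (Lemma 1). This replaces the entire calculation of the risk, and the signs of the factors give the case distinctions.
2. One covariance, computed in two ways, gives all solution formulae (Lemma 2). The same step serves the leaves and the root, with or without removal.

In contrast to the dynamic programming and utility approaches, we need no auxiliary problem, value function, or truncated utility. The only theorem quoted is that the Karush–Kuhn–Tucker conditions are necessary and sufficient for minimizing a convex quadratic function under finitely many affine constraints [15, §28].

Section 1 contains the model and the variance identity. Section 2 proves Theorems 16, 17, 20, and 19 of [17], in this order, for any finite horizon. Three small inaccuracies in the original statements are corrected in the remarks. Section 3 concludes.

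## 1 The model and its optimality conditions

Decisions are made at times $t=0,\dots,T$ on a finite tree with node set $V$ and levels $L_0=\{0\},L_1,\dots,L_T$. The leaves form $L_T$, and all other nodes are called inner. Node $j$ has probability $p_j>0$ and set of children $S(j)$. If $j\ne0$, it carries a return vector $r_j\in\mathbb R^n$. Given a leaf, the last return $r_{T+1}$ may have any distribution with finite second moments.

A random quantity with time index $t\le T$ is a function on $L_t$, and its value at a node gets the index of that node. Conditional expectation and variance are written $\mathbf E_t$ and $\operatorname{Var}_t$. A star denotes transposition, and $e=(1,\dots,1)^*$.

A policy splits the wealth $w_t$ into risky holdings $x_t\in\mathbb R^n$, cash $x_t^c$ with deterministic return $r^c_{t+1}$, and a removed amount $x_t^l\ge0$, called *loss*:

$$e^*x_t+x_t^c+x_t^l=w_t,\qquad w_{t+1}:=r_{t+1}^*x_t+r^c_{t+1}x_t^c. \tag{1}$$

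Initial wealth is $w_0=1$. Final wealth is $W:=w_{T+1}$, and the risk is $\operatorname{Var}W$. We put

$$\rho_t:=\mathbf E_tW,\qquad c_t:=r^c_{t+1}\cdots r^c_{T+1},\qquad r^c:=c_0,\qquad v_t:=c_tw_t,$$

with $c_{T+1}=1$. Thus $v_t$ is the final wealth obtained by holding only cash from time $t$ on.

**Problems 1–3.** For a desired reward $\rho\in\mathbb R$,

$$\min\ \tfrac12\mathbf E(W^2)-\tfrac12\rho^2\qquad\text{s.t.}\qquad(1),\quad x^l\ge0,\quad \mathbf EW=\rho.$$

Problem 1 has only the variables $x$, Problem 2 has $x,x^c$, and Problem 3 has $x,x^c,x^l$. They are Problems 10, 11, and 13 of [17]. We use the same Lagrangian,

$$\tfrac12\mathbf E(W^2)-\tfrac12\rho^2-\sum_{j\in V}\lambda_j(e^*x_j+x_j^c+x_j^l-w_j)-\sum_{j\in V}\eta_jx_j^l-\mu(\mathbf EW-\rho).$$

Set $\ell_j:=\lambda_j/p_j$ and $\ell_{T+1}:=W-\mu$. Differentiation then gives conditions of the same form at every node. A primal-dual solution is a feasible policy together with multipliers such that

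$$\ell_te=\mathbf E_t(\ell_{t+1}r_{t+1}), \tag{2a}$$

$$\ell_t=r^c_{t+1}\mathbf E_t\ell_{t+1}, \tag{2b}$$

$$\lambda_j=-\eta_j\le0,\qquad\lambda_jx_j^l=0. \tag{2c}$$

Condition (2b) is present only with cash, and (2c) only with loss.

**Lemma 1 (Variance).** *Every primal-dual solution satisfies*

$$\operatorname{Var}_tW=\ell_tw_t+(\mu-\rho_t)\rho_t. \tag{3}$$

*In Problems 2 and 3, moreover,*

$$\ell_t=c_t(\rho_t-\mu),\qquad\operatorname{Var}_tW=(\mu-\rho_t)(\rho_t-v_t). \tag{4}$$

*Proof.* Multiply (2a) by $x_t^*$ and (2b) by $x_t^c$, and add. Since $\ell_tx_t^l=0$, this gives $\ell_tw_t=\mathbf E_t(\ell_{t+1}w_{t+1})$. Iterating, we get $\ell_tw_t=\mathbf E_t[(W-\mu)W]$, which is (3). Iterating (2b) gives the first formula in (4), and inserting it in (3) gives the second. □

*Remark (Existence and uniqueness).* In Problems 1 and 2, the constraints and conditions (2) form a square linear system whose right-hand side is linear in $(w_0,\rho)$. A unique primal-dual solution therefore exists as soon as $w_0=\rho=0$ forces all unknowns to vanish. For this reason we let $w_0$ be arbitrary when deriving the solution formulae.

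## 2 Multi-period mean-variance analysis

### 2.1 Risky assets only

This case is not needed later. We follow the elimination in [17], but read the risk off Lemma 1. For leaves $j$ and inner nodes $i$ define recursively

$$\tilde r_j:=p_j\mathbf E_jr_{T+1},\quad\tilde\Sigma_j:=p_j\mathbf E_j(r_{T+1}r_{T+1}^*),\qquad\tilde r_i:=\sum_{j\in S(i)}\frac{\tilde\beta_j}{\tilde\alpha_j}r_j,\quad\tilde\Sigma_i:=\sum_{j\in S(i)}\frac{r_jr_j^*}{\tilde\alpha_j},$$

where, at every node,

$$\tilde\alpha_j:=e^*\tilde\Sigma_j^{-1}e,\qquad\tilde\beta_j:=e^*\tilde\Sigma_j^{-1}\tilde r_j,\qquad\tilde\delta_j:=\tilde\alpha_j\,\tilde r_j^*\tilde\Sigma_j^{-1}\tilde r_j-\tilde\beta_j^2.$$

**Basic assumptions** (A5 and A6 of [17]).

B1) $\tilde\Sigma_j>0$ for all $j\in V$.

B2) Some $\tilde r_j$ is not a multiple of $e$.

Let $b:=\tilde\beta_0/\tilde\alpha_0$ and $\Delta:=\sum_{j\in V}\tilde\delta_j/\tilde\alpha_j$. The Cauchy–Schwarz inequality gives $\Delta>0$.

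**Theorem 1.** *Under B1 and B2, Problem 1 has exactly one primal-dual solution. It is given by*

$$x_j=\tilde\Sigma_j^{-1}(\lambda_je+\mu\tilde r_j),\qquad\lambda_j=\frac{w_j-\mu\tilde\beta_j}{\tilde\alpha_j},\qquad\mu=\frac{\rho-b}{\Delta},$$

*and its risk is $1/\tilde\alpha_0+(\rho-b)^2/\Delta-\rho^2$. One has $\Delta\le1$. If $\Delta<1$, the risk is least at $\rho=b/(1-\Delta)$, where it equals $1/\tilde\alpha_0-b^2/(1-\Delta)$. If $\Delta=1$, the risk is constant.*

*Proof.* At a leaf, (2a) is the formula for $x_j$. At any node, that formula and $e^*x_j=w_j$ give the formula for $\lambda_j$. Inserting the latter in (2a) at an inner node, $\lambda_ie=\sum_{j\in S(i)}\lambda_jr_j$, gives the formula for $x_i$. So both hold everywhere, and

$$\tilde r_j^*x_j=(\tilde\beta_jw_j+\mu\tilde\delta_j)/\tilde\alpha_j.$$

Sum over $V$. At inner nodes $\tilde r_i^*x_i=\sum_{j\in S(i)}\tilde\beta_jw_j/\tilde\alpha_j$, so the sum telescopes to $\rho=bw_0+\mu\Delta$. If $w_0=\rho=0$, then $\mu=0$ and the other unknowns vanish successively from the root on. This proves existence and uniqueness.

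By (3) the risk is $\lambda_0+\mu\rho-\rho^2=1/\tilde\alpha_0+\mu(\rho-b)-\rho^2$, as stated. It is nonnegative for all $\rho$, so either $\Delta<1$, or $\Delta=1$ and $b=0$. Minimizing the quadratic completes the proof. □

*Remark.* The case $\Delta=1$ is overlooked in [17, Theorem 16]. It occurs for $T=0$ and return vector $(\xi,\xi+1)^*$ with nonconstant $\xi$, where every portfolio has risk $\operatorname{Var}\xi$.

### 2.2 Risky assets and cash

Starting with $a_{T+1}:=1$, define for $t=T,\dots,0$ the weighted conditional expectation

$$\tilde{\mathbf E}_tX:=\mathbf E_t(a_{t+1}X)/\tilde p_t,\qquad\tilde p_t:=\mathbf E_ta_{t+1}.$$

Let $\bar r_t$ and $\Sigma_t$ be the mean and covariance matrix of $r_{t+1}$ under $\tilde{\mathbf E}_t$, and put

$$d_t:=\bar r_t-r^c_{t+1}e,\qquad\delta_t^c:=d_t^*\Sigma_t^{-1}d_t,\qquad a_t:=\frac{\tilde p_t}{1+\delta_t^c}.$$

**Basic assumptions** (A7–A9 of [17], where the constants are defined for $T=1$).

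B3) $\Sigma_j>0$ for all $j\in V$.

B4) Some $d_j$ is nonzero.

B5) $r^c\ne0$.

By backward induction $0<a_j\le1$, with equality only if $d$ vanishes on the whole subtree of $j$. Hence $0<a_0<1$.

The next lemma also allows loss. With $\theta_t:=c_tx_t^l$, eliminating cash from (1) gives

$$v_{t+1}=v_t-\theta_t+c_{t+1}(r_{t+1}-r^c_{t+1}e)^*x_t. \tag{5}$$

Current and future losses enter the formulae through $k_{T+1}:=0$ and

$$\bar\theta_t:=\tilde{\mathbf E}_tk_{t+1},\qquad g_t:=\tilde{\mathbf E}_t[k_{t+1}(r_{t+1}-\bar r_t)],\qquad k_t:=\theta_t+\bar\theta_t-d_t^*\Sigma_t^{-1}g_t.$$

In Problem 2 all these quantities are zero.

**Lemma 2 (Solution formulae).** *Assume B3–B5 and write $m_t:=\ell_t/(c_t\tilde p_t)$. Every primal-dual solution of Problem 2 or 3 satisfies, for $t=0,\dots,T$,*

$$\ell_t=c_ta_t(v_t-\mu-k_t), \tag{6a}$$

$$c_{t+1}x_t=\Sigma_t^{-1}(g_t-m_td_t), \tag{6b}$$

$$c_tx_t^c=m_t(1+\bar r_t^*\Sigma_t^{-1}d_t)+\mu+\bar\theta_t-\bar r_t^*\Sigma_t^{-1}g_t, \tag{6c}$$

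$$\mu=\frac{\rho-a_0(v_0-k_0)}{1-a_0}. \tag{6d}$$

*Proof.* At time $T+1$, (6a) is the definition of $\ell_{T+1}$. Suppose it holds at $t+1$, so that $\ell_{t+1}=c_{t+1}a_{t+1}Z$ with

$$Z:=v_{t+1}-\mu-k_{t+1}=c_{t+1}r_{t+1}^*x_t+c_tx_t^c-\mu-k_{t+1}. \tag{7}$$

Conditions (2b) and (2a) then say

$$\tilde{\mathbf E}_tZ=m_t,\qquad\tilde{\mathbf E}_t(Zr_{t+1})=m_tr^c_{t+1}e.$$

So the covariance of $Z$ and $r_{t+1}$ under $\tilde{\mathbf E}_t$ is $-m_td_t$. By (7) the same covariance is $c_{t+1}\Sigma_tx_t-g_t$. This proves (6b), and taking the mean of (7) gives (6c). Taking the mean of $Z$ with $v_{t+1}$ expressed by (5) gives

$$m_t=v_t-\theta_t+c_{t+1}d_t^*x_t-\mu-\bar\theta_t=v_t-\mu-k_t-\delta_t^cm_t,$$

which is (6a) at time $t$. Finally, (4) and (6a) at the root give $\rho-\mu=a_0(v_0-\mu-k_0)$, which is (6d). □

**Theorem 2.** *Under B3–B5, Problem 2 has exactly one primal-dual solution, given by (6) with $k$, $\bar\theta$, and $g$ equal to zero. With $\tilde\rho:=a_0r^c$, its risk is*

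$$\frac{a_0}{1-a_0}(\rho-r^c)^2=\tilde\rho\,\frac{(\rho-r^c)^2}{r^c-\tilde\rho}.$$

*The risk vanishes only for $\rho=r^c$. In that case all capital is held in cash, $\lambda=0$, and $\mu=r^c$.*

*Proof.* If $\rho=v_0$, then (6d) gives $\mu=v_0$. Forward induction with (5) and (6) then gives $v_t=\mu$, $\ell_t=0$, $x_t=0$, and $c_tx_t^c=\mu$. For $w_0=\rho=0$ this proves existence and uniqueness, and for $w_0=1$ it gives the solution at $\rho=r^c$. By (4) the risk is $(\mu-\rho)(\rho-r^c)$, and by (6d) $\mu-\rho=a_0(\rho-r^c)/(1-a_0)$. □

*Remark.* For $T=1$ this is [17, Theorem 17]. The inclusion $\tilde\rho\in(0,r^c)$ stated there should be read as $\tilde\rho/r^c\in(0,1)$ when $r^c<0$.

### 2.3 Risky assets, cash, and loss

We come to the main result.

**Basic assumptions.** Besides B3–B5 we impose the following, which for $T=1$ are A10 and A11 of [17].

B6) All cash returns are positive.

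B7) At each inner node $i\in L_t$, the point $r^c_{t+1}e$ lies in the interior of $\operatorname{conv}\{r_j:j\in S(i)\}$.

For an inner node $i\in L_t$ let

$$h_i(x):=\max_{j\in S(i)}c_{t+1}(r^c_{t+1}e-r_j)^*x.$$

Assumptions B6 and B7 give $h_i(x)>0$ for $x\ne0$, and (5) gives

$$\min_{j\in S(i)}v_j=v_i-\theta_i-h_i(x_i). \tag{8}$$

**Lemma 3 (Riskless subtrees).** *Assume B3–B7. Consider a policy satisfying (1) and $x^l\ge0$, a node $j$, and $z\in\mathbb R$. Then $W=z$ almost surely given $j$ if and only if, on the subtree of $j$,*

$$x_i=0,\quad\theta_i=v_i-z\quad\text{at the leaves},\qquad\theta_i+h_i(x_i)\le v_i-z\quad\text{at the inner nodes}. \tag{9}$$

*In this case $v_j\ge z$.*

*Proof.* At a leaf $\operatorname{Var}_iW=x_i^*\Sigma_ix_i$. By B3 and (5), the leaf conditions are therefore equivalent to $W=z$. They imply $v_i\ge z$ at the leaves. If $v\ge z$ at all children of an inner node $i$, then (8) gives the inequality in (9), and hence $v_i\ge z$. Backward induction completes the proof. □

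**Theorem 3 (Optimal policies).** *Under B3–B7, every primal-dual solution of Problem 3 satisfies (6), $\lambda_j=-\eta_j\le0$, and $\mu\ge\rho$. At every node $j\in L_t$ the following alternative holds.*

1. *If $\eta_j>0$, then $x_j^l=0$ and $c_tw_j\le\rho_j<\mu$.*
2. *If $\eta_j=0$, then $c_tw_j\ge\rho_j=\mu$, and $W=\mu$ almost surely given $j$. If in addition $j$ is a leaf, then*

$$x_j=0,\qquad x_j^c=\mu/r^c_{T+1},\qquad x_j^l=w_j-\mu/r^c_{T+1}.$$

*Proof.* The formulae are Lemma 2 and (2c). By (4),

$$\mu-\rho_j=\frac{\eta_j}{p_jc_t}\ge0,\qquad(\mu-\rho_j)(\rho_j-v_j)=\operatorname{Var}_jW\ge0,$$

and $\rho_0=\rho$. If $\eta_j>0$, the first factor is positive, so the second is nonnegative; also $x_j^l=0$ by (2c). If $\eta_j=0$, then $\rho_j=\mu$ and the variance vanishes. Lemma 3 with $z=\mu$, together with (1), gives the remaining claims. □

*Remark.* To recover [17, Theorem 20], take $T=1$. In the notation used there, the leaves have

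$$m_j=\lambda_j/\tilde r_j^c,\qquad\bar\theta_j=0,\qquad g_j=0,\qquad k_j=\theta_j,$$

and the root has

$$m_0=\lambda_0/\tilde r_1^c,\qquad a_0=\tilde\rho/r^c,\qquad g_0=s_0-\bar\theta_0\bar r_0.$$

Moreover $\bar r_t^*\Sigma_t^{-1}d_t=\gamma_t-r^c_{t+1}\beta_t$, so that

$$k_0=\theta_0+(\gamma_0-r_1^c\beta_0+1)\bar\theta_0-(\bar r_0-r_1^ce)^*\Sigma_0^{-1}s_0.$$

Thus (6) consists of exactly the seven formulae of that theorem, and our alternative contains its case distinctions for both the leaves and the root. The expression $x_j^l=1-\mu/r_2^c$ printed there should have $w_j$ in place of $1$. As in [17], the formulae still contain the loss variables.

To describe the riskless policies, define for inner nodes $i$

$$K_i(s):=\{(x,\theta)\in\mathbb R^n\times\mathbb R:\ \theta\ge0,\ \theta+h_i(x)\le s\}.$$

The function $h_i$ is a maximum of finitely many linear forms and is positive off the origin. Hence $K_i(s)$ is empty for $s<0$, and $K_i(0)=\{0\}$. For $s>0$, the set $\{h_i\le s\}$ is a compact polytope with $0$ in its interior, and the section of $K_i(s)$ at height $\theta\in[0,s]$ is this polytope scaled by $1-\theta/s$. So $K_i(s)$ is the $(n+1)$-dimensional cone over that polytope with vertex $(0,s)$.

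**Theorem 4 (Riskless policies).** *Under B3–B7, the feasible policies of Problem 3 have the following properties.*

1. *The risk is zero if and only if $x_j=0$ and $x_j^c=\rho/r^c_{T+1}$ at every leaf.*
2. *The leaf variables of a riskless policy are determined by its variables at the inner nodes.*
3. *For $\rho<r^c$, the riskless policies correspond one-to-one to the successive choices of $(x_i,\theta_i)\in K_i(v_i-\rho)$ at the inner nodes, starting at the root. For $T=1$ they form, in the coordinates $(x_0,x_0^l)$, the $(n+1)$-dimensional cone with vertex $(0,1-\rho/r^c)$ over the compact base*

$$Z_0(\rho)=\{x:\ (r_j/r_1^c-e)^*x\ge\rho/r^c-1\ \text{ for all }j\in L_1\}.$$

4. *For $\rho=r^c$, the only riskless policy holds all capital in cash.*
5. *For $\rho>r^c$, the risk is positive.*

*Proof.* A feasible policy is riskless exactly when $W=\rho$ almost surely, that is, when (9) holds on the whole tree with $z=\rho$. The leaf conditions and (1) give statements 1 and 2.

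The conditions at the inner nodes say $(x_i,\theta_i)\in K_i(v_i-\rho)$. Conversely, by (8) every such choice keeps $v\ge\rho$ at the children. The construction therefore continues to the leaves, where $x_j=0$ and $\theta_j=v_j-\rho\ge0$ complete a policy with $W=\rho$; cash is fixed by (1). For $T=1$ we have $\{h_0\le r^c-\rho\}=Z_0(\rho)$. This proves statement 3.

If $\rho=r^c=v_0$, then (9) and (5) force $x_i=0$, $\theta_i=0$, and $v_i=\rho$ from the root on, and this policy is riskless. If $\rho>r^c$, the necessary condition $v_0\ge\rho$ fails. □

**Discussion.** For $T=1$, Theorem 4 is [17, Theorem 19]. For longer horizons, Section 2.4 of [17] proposes without proof that $\mu/c_t$ is the threshold for surplus money at time $t$. Under B3–B7, Theorem 3 confirms this. Below the threshold no money is removed. At or above it, final wealth equals $\mu$ on the entire subtree, and Lemma 3 lists all the ways of achieving that.

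## 3 Conclusions

Once $W-\mu$ is regarded as one more budget multiplier, the leaves obey the same optimality conditions as the inner nodes. One induction step then yields all the formulae of the models with cash. The identity

$$\operatorname{Var}_tW=(\mu-\rho_t)(\rho_t-v_t)$$

supplies the optimal risk and shows where risk disappears, without any substitution of portfolios into the objective. Both arguments use the absence of transaction costs and of bounds on the risky holdings and cash, as does the original result.

## References

[1] A. Černý, *Dynamic programming and mean-variance hedging in discrete time*, Appl. Math. Finance, 11 (2004), pp. 1–25.

[2] A. Černý, *Semimartingale theory of monotone mean-variance portfolio allocation*, Math. Finance, 30 (2020), pp. 1168–1178.

[3] A. Černý, *The Hansen ratio in mean-variance portfolio theory*, arXiv:2007.15980, 2020.

[4] A. Černý and J. Kallsen, *On the structure of general mean-variance hedging strategies*, Ann. Probab., 35 (2007), pp. 1479–1531.

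[5] A. Černý and J. Kallsen, *Hedging by sequential regressions revisited*, Math. Finance, 19 (2009), pp. 591–617.

[6] A. Černý, J. Ruf, and M. Schweizer, *Dynamically optimal portfolios for monotone mean-variance preferences*, arXiv:2503.08272, 2025.

[7] J. H. Cochrane, *Asset Pricing*, Princeton University Press, 2001.

[8] X. Cui, D. Li, S. Wang, and S. Zhu, *Better than dynamic mean-variance: Time inconsistency and free cash flow stream*, Math. Finance, 22 (2012), pp. 346–378.

[9] D. M. Dang and P. A. Forsyth, *Better than pre-commitment mean-variance portfolio allocation strategies: A semi-self-financing Hamilton–Jacobi–Bellman equation approach*, European J. Oper. Res., 250 (2016), pp. 827–841.

[10] K. Frauendorfer, *The stochastic programming extension of the Markowitz approach*, Int. J. Mass-Parallel Comput. Inform. Syst., 5 (1995), pp. 449–460.

[11] L. P. Hansen and S. F. Richard, *The role of conditioning information in deducing testable restrictions implied by dynamic asset pricing models*, Econometrica, 55 (1987), pp. 587–613.

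[12] M. Leippold, F. Trojani, and P. Vanini, *A geometric approach to multiperiod mean variance optimization of assets and liabilities*, J. Econom. Dynam. Control, 28 (2004), pp. 1079–1113.

[13] D. Li and W.-L. Ng, *Optimal dynamic portfolio selection: Multiperiod mean-variance formulation*, Math. Finance, 10 (2000), pp. 387–406.

[14] H. M. Markowitz, *Portfolio selection*, J. Finance, 7 (1952), pp. 77–91.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[16] M. Schweizer, *Variance-optimal hedging in discrete time*, Math. Oper. Res., 20 (1995), pp. 1–32.

[17] M. C. Steinbach, *Markowitz revisited: Single-period and multi-period mean-variance models*, Preprint SC 99-30, Konrad-Zuse-Zentrum für Informationstechnik Berlin, 1999.
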